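# WHAT THE ACTIVE CUTS OF A PERTURBED BUNDLE METHOD REVEAL ABOUT AN ARBITRARY CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The differences of the active subgradients in a bundle method span a subspace that is used as a heuristic estimate of the $\mathcal V$-space, the subspace of nonsmoothness at the proximal point. We analyze this estimate for every finite convex function on $\Re^n$, when the prox-center is randomly perturbed at each iteration and all cuts are kept. For a fixed perturbation radius, the largest kink that the estimate misses has mean square $O(h^{1/3})$, where $h$ is the mean model error. The constant is explicit and the exponent is sharp. As $h\to0$, the dimension of the estimate follows a mixture of laws of sums of independent Bernoulli variables, determined by the Jacobian of the proximal map. This gives the asymptotic probability that the heuristic is correct. No smooth pieces, active manifold or nondegeneracy are assumed for these results.

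With suitably vanishing perturbations, averaging the active projectors recovers the $\mathcal V$-space and the $\mathcal U$-Hessian almost surely at every *regular* center. Regular centers include those with a nondegenerate partly smooth proximal point, and almost all centers of a semialgebraic or piecewise $C^2$ function. Finally, we show that the unperturbed method can fail at regular centers, and that no black-box method identifies $\dim\mathcal V$ almost everywhere for all convex functions.

**Key words.** nonsmooth convex optimization, $\mathcal{VU}$-decomposition, $\mathcal U$-Hessian, bundle method, proximal point, generic nondegeneracy.

**AMS subject classifications.** 90C25, 65K05, 49J52, 52A41.

## 1 Introduction

We are concerned with the problem

$$\min_{y\in\Re^n} f(y), \tag{1.1}$$

where the convex function $f:\Re^n\to\Re$ is known through a black box that returns its value and one arbitrary subgradient. One route to fast methods for (1.1) is the $\mathcal{VU}$-decomposition [12]. At a point $y$, the subspace $\mathcal V(y)$ is parallel to the affine hull of $\partial f(y)$, and $\mathcal U(y)=\mathcal V(y)^\perp$. A $\mathcal{VU}$-algorithm [18] approximates a proximal point by bundle iterations and then takes a Newton step along $\mathcal U$. It therefore needs the two subspaces, and a $\mathcal U$-Hessian, at a point that in general it never reaches.

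The quadratic program solved at iteration $k$ offers a natural estimate of $\mathcal V$. If $\gamma^i$ is the slope of the $i$-th cut, this estimate is

$$\mathcal V_k=\operatorname{lin}\{\gamma^i-\gamma^j:\ \text{cuts } i,j \text{ have positive multipliers}\}. \tag{1.2}$$

In [18] the correctness of a construction of this kind is an assumption. Daniilidis, Sagastizábal and Solodov [4] proved convergence of a variant that groups the cuts by smooth piece. They require finitely many pieces, each quadratic or with positive definite Hessian, together with strong transversality, nondegeneracy and a black box that names an active piece. They treat (1.2) as a heuristic and leave identification without such labels open. Later approximation results use a finite-max or composite representation [7, 16], and the recent paper [6] still names [4] as the only black-box identification result known to its authors. The convergence analysis in [15] exploits unknown smooth pieces without identifying them.

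We study (1.2) with no structural assumption on $f$. The method keeps its cuts, and the only change is a small random perturbation of the prox-center at each iteration. There are three main results.

- **Inclusion at a universal rate** (Theorem 3.2). The subdifferential at the exact proximal point is nearly parallel to $\mathcal V_k$, in mean square. The bound involves the model error, which the method observes. Otherwise it depends on $f$ only through the diameter of its subdifferentials.

- **The law of the dimension** (Theorem 3.5). We find the asymptotic law of $\dim\mathcal V_k$, and the asymptotic probability that $\mathcal V_k$ is close to $\mathcal V$. Suppose that almost every center is regular in the sense of Section 2.2, with $\mathcal U$-Hessian eigenvalues $\lambda_i$, and let $\mu$ be the prox-parameter. The law is then the average over centers of the law of
$$\dim\mathcal V+\sum_i \operatorname{Bernoulli}\Big(\frac{\lambda_i}{\lambda_i+\mu}\Big), \tag{1.3}$$
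with independent summands. The probability of success is the average of $\prod_i\mu/(\mu+\lambda_i)$.

- **Second-order identification** (Theorem 3.6). The surplus directions in $\mathcal V_k$ measure curvature. At a regular center, with suitably vanishing perturbations, the average of the projectors onto $\mathcal V_k^\perp$ determines $\mathcal V$, $\mathcal U$ and the $\mathcal U$-Hessian. This covers nonpolyhedral subdifferentials, such as those of maximum-eigenvalue functions.

Section 4 shows that the exponent in the first result is sharp, and that neither the perturbation nor regularity can simply be removed from the identification of $\mathcal V$. Our a priori bounds on the decay of the model error depend exponentially on $n$, and we claim no polynomial iteration count.

Several tools are adapted from other subjects. Almost-everywhere nondegeneracy is due to Larman [11] and to Drusvyatskiy and Lewis [5]. The quantitative form in Lemma 2.1 uses the idea of approximating faces by cones, as in Caravenna and Daneri [2]. Lemma 3.3 is a form of the weak continuity of Jacobian minors, related to the Steiner formulas of [3] and the stability theorem of [9]. Reading the dimension of a face from a Jacobian and integrating by parts is familiar in statistics [17, 20]. Random tilts are used for a different purpose, finding stationary points, in [1].

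We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Pi_S$ for the orthogonal projector onto a subspace $S$. The symbols $\operatorname{lin}$, $\operatorname{ri}$ and $\operatorname{vol}$ denote linear hull, relative interior and Lebesgue measure. A set of indices has density zero if it contains $o(N)$ of the first $N$ indices. Empty determinants equal $1$.

## 2 Analytic description of an arbitrary convex function

Throughout, $f:\Re^n\to\Re$ is convex. Replacing $f$ by $f/\mu$, we take the prox-parameter to be $1$.

### 2.1 Proximal fibres and space decomposition

For a center $z\in\Re^n$, set

$$F_z(y)=f(y)+\tfrac12|y-z|^2,\qquad p(z)=\arg\min F_z .$$

The map $p$ is nonexpansive and is the gradient of the convex function $G=(f+\frac12|\cdot|^2)^*$. Its Jacobian $J(z)$ exists almost everywhere, and is symmetric with spectrum in $[0,1]$. The *fibre* of $z$ is the compact convex set

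$$\Phi(z)=\{z':p(z')=p(z)\}=p(z)+\partial f(p(z)).$$

Since $p$ is constant on fibres,

$$\mathcal V(p(z))\subseteq\ker J(z)\quad\text{whenever } J(z)\text{ exists}. \tag{2.1}$$

The subgradient inequality for $z'-p(z)\in\partial f(p(z))$ gives

$$F_z(y)-\min F_z\ \ge\ \langle z'-z,\,y-p(z)\rangle+\tfrac12|y-p(z)|^2
\qquad (z'\in\Phi(z),\ y\in\Re^n). \tag{2.2}$$

We call a random center $z$ *admissible* if it has a compactly supported $C^1$ density $\varphi$ with

$$\beta:=\Big(\int_{\{\varphi>0\}}|\nabla\varphi|^2/\varphi\Big)^{1/2}<\infty .$$

In particular $\int|\nabla\varphi|\le\beta$. For such a center, let $D$ bound $\operatorname{diam}\partial f(p(z))$ on the support of $\varphi$, and put

$$\kappa=n+\beta D .$$

We shall need to integrate along fibres, although their directions are only known to be measurable in $z$. The next lemma makes this possible. A *target map* is a Borel map $c$ with $c(y)\in y+\partial f(y)$ for all $y$. Given such a map, define

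$$w(z)=c(p(z))-z,\qquad z_s=z+s\,w(z)\in\Phi(z),\qquad 0\le s<1 .$$

**Lemma 2.1. (Sliding along the fibres)** *For every target map and every Borel function $\Theta\ge0$,*

$$\int\Theta(z_s)\,dz\le(1-s)^{-n}\int\Theta(z)\,dz. \tag{2.3}$$

*If $z$ is an admissible random center and $0\le\Theta\le1$, then*

$$|\mathbb E\,\Theta(z_s)-\mathbb E\,\Theta(z)|\le\kappa s. \tag{2.4}$$

**Proof.** By inner regularity and Lusin's theorem, (2.3) follows if we prove

$$\operatorname{vol}(A_s)\ge(1-s)^n\operatorname{vol}(A),\qquad A_s=\{z_s:z\in A\},$$

for each compact set $A$ on which $c\circ p$ is continuous. Note that $A_s$ is then compact.

Take a dense sequence $(a_i)$ in $A$ and let

$$G_N(z)=\max_{i\le N}\{G(a_i)+\langle p(a_i),z-a_i\rangle\}.$$

Then $G_N\le G$ and $G_N\to G$ uniformly on $A$. Discard repeated affine functions, and let $C_i$ be the polyhedron on which the $i$-th one attains the maximum. These polyhedra cover $\Re^n$ and overlap in null sets.

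The $i$-th affine function equals $G$ on $\Phi(a_i)$, so $c_i:=c(p(a_i))$ lies in $C_i$. By convexity,

$$(1-s)(A\cap C_i)+sc_i\subseteq C_i .$$

Hence the union $A^N$ of the sets on the left has volume $(1-s)^n\operatorname{vol}(A)$.

We claim that $\max\{|c_i-c(p(z))|: i\le N,\ z\in A\cap C_i\}\to0$. Otherwise, compactness and the continuity of $c\circ p$ on $A$ give $a,z\in A$ with

$$c(p(a))\ne c(p(z)),\qquad G(z)=G(a)+\langle p(a),z-a\rangle .$$

The equality says that an affine minorant of $G$ with slope $p(a)$ touches $G$ at $z$. Thus $p(z)=p(a)$, a contradiction. It follows that $A^N$ eventually lies in any given neighbourhood of $A_s$, which proves (2.3).

On the support of $\varphi$ we have $|w|\le D$, and so

$$\varphi(z)\le\varphi(z_s)+D\int_0^s|\nabla\varphi(z_r)|\,dr .$$

Multiply by $\Theta(z_s)$, integrate, and apply (2.3) to both terms. The result is

$$(1-s)^n\,\mathbb E\,\Theta(z_s)\le\mathbb E\,\Theta(z)+s\beta D .$$

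Since $(1-s)^n\ge1-ns$, we get $\mathbb E\,\Theta(z_s)\le\mathbb E\,\Theta(z)+\kappa s$. Applying this also to $1-\Theta$ gives (2.4). ■

### 2.2 Regular centers and smooth manifolds

A center $x$ is *nondegenerate* if $x-p(x)\in\operatorname{ri}\partial f(p(x))$. It is *regular* if, in addition, $J(x)$ exists and equality holds in (2.1). At a regular center, $J(x)$ is invertible on $\mathcal U=\mathcal U(p(x))$, and we call

$$H=\big(J(x)|_{\mathcal U}\big)^{-1}-I \tag{2.5}$$

the $\mathcal U$-Hessian. This link between the proximal map and second derivatives along $\mathcal U$ goes back to [12, 13]. Part (b) below, which is essentially known, shows that (2.5) is the usual object when there is an active manifold.

**Proposition 2.2. (Nondegenerate and regular centers)**

(a) *Let $z$ be admissible, $g=z-p(z)$, $K=\partial f(p(z))$ and $\eta>0$. Then $g-\eta(K-g)\subseteq K$ with probability at least $1-(n+1)\kappa\eta$. In particular, almost every center is nondegenerate.*

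(b) *Let $x$ be nondegenerate, and let $f$ be $C^2$-partly smooth [14] at $p(x)$ relative to a manifold $\mathcal M$. Then $x$ is regular, and $H$ is the Hessian at $p(x)$ of the restriction of $f-\langle x-p(x),\cdot\rangle$ to $\mathcal M$.*

(c) *Suppose that $f$ is semialgebraic, or that $f(y)\in\{f_1(y),\dots,f_r(y)\}$ for all $y$, with each $f_j$ of class $C^2$. Then almost every center is regular.*

**Proof.** (a) We may assume $s:=(n+1)\eta<1$. Take as target the centroid $c$ of the fibre. By a classical property of centroids, each $z'\in\Phi(z)$ has a partner $z''\in\Phi(z)$ with $c=(z'+nz'')/(n+1)$. Then

$$z_s-\eta(z'-z_s)=(1+\eta)(1-s)\,z+\eta^2z'+(1+\eta)n\eta\,z''\in\Phi(z).$$

Thus the center $z_s$ always has the stated property, and (2.4) gives the probability bound. The property implies $g\in\operatorname{ri}K$, so letting $\eta\to0$ proves the last assertion.

(b) Write $\bar p=p(x)$ and $g=x-\bar p$. Partial smoothness gives $T_{\bar p}\mathcal M=\mathcal U$. By the identification theorem [8, Thm. 5.3], if $y_k\to\bar p$ and $\operatorname{dist}(g,\partial f(y_k))\to0$, then eventually $y_k\in\mathcal M$. Hence for $z$ near $x$, the point $p(z)$ is a critical point on $\mathcal M$ of

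$$(f-\langle g,\cdot\rangle)+\tfrac12|\cdot-\bar p|^2-\langle z-x,\cdot\rangle .$$

The first term is minimized at $\bar p$, with Hessian $H_0\succeq0$ along $\mathcal M$. The implicit function theorem gives $J(x)=(I+H_0)^{-1}\Pi_{\mathcal U}$.

(c) In both cases there are finitely many pairs $(M,f_M)$, each a $C^2$ manifold with a $C^2$ function on it, such that every $y$ lies in some $M$ with

$$\partial f(y)\subseteq\operatorname{grad}f_M(y)+N_M(y). \tag{2.6}$$

For semialgebraic $f$, take a stratification on whose strata $f$ is $C^2$. In the second case, $\partial f(y)$ lies in the convex hull of the active gradients. Choose a maximal affinely independent family of them, and let $M$ be the set where the corresponding functions agree and have affinely independent gradients.

Fix a pair and consider the centers $z$ for which (2.6) holds at $y=p(z)\in M$. They lie in the image of the $C^1$ map $\Xi(y,\nu)=y+\operatorname{grad}f_M(y)+\nu$, defined on the $n$-dimensional normal bundle of $M$. Those with $\mathcal V(p(z))\ne N_M(p(z))$ form a null set, by Fubini's theorem in that bundle. The critical values of $\Xi$ also form a null set, by Sard's theorem.

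At each remaining center, $p$ agrees with the $y$-component of one of countably many local inverses of $\Xi$. These components have rank $\dim M$. Locally Lipschitz maps have the same Jacobian almost everywhere on the set where they agree. Therefore $\operatorname{rank}J(z)=\dim M=n-\dim\mathcal V(p(z))$ for almost all these centers. Now use (2.1) and (a). ■

## 3 Identifying structure by the perturbed bundle technique

We first compare $f$ with a fixed polyhedral model. We then apply the comparison to the models generated by the method.

### 3.1 The active space of a polyhedral model

Let $\psi=\max_i\ell_i$ be the maximum of finitely many affine functions with slopes $\gamma^i$, and let $q$ be its proximal map. Denote by $P(z)$ the projector onto the orthogonal complement of

$$\operatorname{lin}\{\gamma^i-\gamma^j:\ \ell_i,\ell_j\text{ active at }q(z)\}.$$

**Proposition 3.1. (The active projector is a Jacobian)** *For almost every $z$, the Jacobian of $q$ is $P(z)$. Moreover, for almost every $z$ and any choice of optimal multipliers, the cuts with positive multipliers define the same projector.*

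**Proof.** Let $S$ be a set of active indices containing the support of a multiplier vector, and fix $i_0\in S$. Let $A_S$ be the affine set where the $\ell_i$, $i\in S$, agree. Its normal space is $V_S=\operatorname{lin}\{\gamma^i-\gamma^{i_0}:i\in S\}$.

Optimality gives $q(z)\in A_S$ and $z-q(z)\in\gamma^{i_0}+V_S$. So $q(z)$ is the projection of $z-\gamma^{i_0}$ onto $A_S$. This projection is an affine map of $z$ with linear part $\Pi_{V_S^\perp}$. Almost everywhere on the set where it agrees with $q$, their Jacobians agree. There are finitely many sets $S$, and both assertions follow. ■

Define

$$e(z)=F_z(q(z))-\min F_z,\qquad \omega(z)=\operatorname{diam}\big(P(z)\,\partial f(p(z))\big).$$

Equivalently, $\omega(z)$ is the maximum of $f'(p(z);d)+f'(p(z);-d)$ over $d$ in the range of $P(z)$ with $|d|\le1$. It is the largest kink of $f$, at the exact proximal point, in a direction that the model declares smooth. It vanishes exactly when the active space of the model contains $\mathcal V(p(z))$.

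By (2.2), and by comparing the two proximal minima,

$$|q(z)-p(z)|^2\le2e(z),\qquad\text{and}\qquad e(z)\le f(q(z))-\psi(q(z))\ \text{ if }\psi\le f. \tag{3.1}$$

**Theorem 3.2. (Universal bound on the missed kink)** *For every convex $f:\Re^n\to\Re$, every fixed polyhedral model $\psi$ and every admissible random center,*

$$\mathbb E\,\omega^2\le26\,(n+1)^2\big(\kappa^2D^4\,\mathbb E\,e\big)^{1/3}. \tag{3.2}$$

**Proof.** We may assume $D>0$. The idea is that $p$ is constant along a fibre, whereas $q$ moves whenever $P$ fails to annihilate the direction of travel.

Fix a target map and $s\in(0,1/3]$, and write $w=w(z)$. By (2.3) and Fubini's theorem, for almost every $z$ the point $z_r$ avoids the exceptional set of Proposition 3.1 for almost every $r$. For such $z$,

$$\int_s^{2s}|P(z_r)w|^2\,dr=\langle q(z_{2s})-q(z_s),w\rangle. \tag{3.3}$$

Apply (2.2) at the center $z_{2s}$ with $z'=z+3sw$, and at the center $z_s$ with $z'=z$. All these points lie in $\Phi(z)$, so

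$$s\langle w,q(z_{2s})-p(z)\rangle\le e(z_{2s}),\qquad
-s\langle w,q(z_s)-p(z)\rangle\le e(z_s).$$

Thus (3.3) is at most $(e(z_s)+e(z_{2s}))/s$. For $z$ in the support of $\varphi$, it is also at most $sD^2$.

Put $\Theta=\min\{D^2,|Pw|^2\}$ and $\bar e=\min\{D^2,e/s^2\}$. Since $w(z_r)=(1-r)w(z)$, we obtain

$$\frac1s\int_s^{2s}\Theta(z_r)\,dr\le\bar e(z_s)+\bar e(z_{2s}).$$

Take expectations and apply (2.4) to $\Theta/D^2$ and $\bar e/D^2$. This gives

$$\mathbb E|Pw|^2-\tfrac32\kappa sD^2\le\frac{2\,\mathbb E\,e}{s^2}+3\kappa sD^2 .$$

The choice $s^3=\mathbb E\,e/(\kappa D^2)$ yields

$$\mathbb E|Pw|^2\le\tfrac{13}2\big(\kappa^2D^4\,\mathbb E\,e\big)^{1/3}. \tag{3.4}$$

If this $s$ exceeds $1/3$, the right side exceeds $D^2$ and (3.4) is trivial. If $\mathbb E\,e=0$, let $s\to0$.

It remains to pass from one target to the whole fibre. In each fibre choose an inscribed simplex of the same dimension and of maximal volume. By the measurable maximum theorem, its vertices can be given by target maps $c_0,\dots,c_n$, with repetitions if necessary. Let $w_0,\dots,w_n$ be the associated fields.

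By maximality, every point of the fibre has barycentric coordinates of absolute value at most $1$. Hence $|P(z'-z)|\le\sum_i|Pw_i|$ for all $z'\in\Phi(z)$, and

$$\omega^2\le4(n+1)\sum_{i=0}^n|Pw_i|^2 .$$

Summing (3.4) over $i$ proves (3.2). ■

To control the size of the active space, we use determinants. For a symmetric matrix $S$ with eigenvalues $s_i\in[0,1]$, define $\pi_j(S)$ by

$$\det\big(S+t(I-S)\big)=\sum_{j=0}^n\pi_j(S)\,t^j. \tag{3.5}$$

Thus $(\pi_j(S))_j$ is the law of a sum of independent Bernoulli variables with parameters $1-s_i$. For a projector $P$, the number $\pi_j(P)$ is the indicator of $\dim\ker P=j$.

**Lemma 3.3. (Comparison of Jacobians)** *Let $a,b:\Re^n\to\Re^n$ be Lipschitz maps whose Jacobians $a',b'$ are almost everywhere symmetric with spectrum in $[0,1]$. For compactly supported $\chi\in C^1$, set $R=\int|\nabla\chi|\,|a-b|$. Then*

$$\Big\|\int\chi\,(a'-b')\Big\|\le R,\qquad
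\Big|\int\chi\,\big(\pi_j(a')-\pi_j(b')\big)\Big|\le\sqrt2\,R\quad(0\le j\le n).$$

**Proof.** The first bound is integration by parts. For the second, mollification preserves the hypotheses, so by dominated convergence we may assume that $a$ and $b$ are smooth.

For complex $t$ with $|t|=1$ and $r\in[0,1]$, let

$$T_r(z)=tz+(1-t)\big(ra(z)+(1-r)b(z)\big).$$

The Piola identity gives

$$\partial_r\det T_r'=(1-t)\operatorname{div}\big(\operatorname{adj}(T_r')\,(a-b)\big).$$

The matrix $T_r'$ is normal, and its eigenvalues lie on the segment from $t$ to $1$. Hence $\|\operatorname{adj}T_r'\|\le1$. Integrating against $\chi$ and over $r$, we find

$$\Big|\int\chi\,(\det T_1'-\det T_0')\Big|\le|1-t|\,R .$$

Now extract the coefficient of $t^j$ by Cauchy's formula. The mean of $|1-t|$ on the unit circle is $4/\pi<\sqrt2$. ■

**Remark. (Sampled models)** Neither result requires $\psi\le f$. Suppose that $f$ is the expectation of a random convex polyhedral $L$-Lipschitz function, and that $\psi$ averages $N$ independent samples, drawn independently of the center. The stability bound [19, Cor. 13.6] says that the expected value of $f(q(z))-\psi(q(z))$ is at most $4L^2/N$. Since $\psi(p(z))$ is unbiased for $f(p(z))$, we get $\mathbb E\,e\le4L^2/N$. Theorem 3.2 and Jensen's inequality then give $\mathbb E\,\omega^2\le26(n+1)^2(4\kappa^2D^4L^2/N)^{1/3}$.

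### 3.2 The perturbed bundle procedure

Let $\xi^1,\xi^2,\dots$ have density proportional to $(1-|\xi|^2)_+^2$, each independent of everything that precedes it. For this density, $\beta$ equals $\beta_0=\sqrt{2n(n+4)}$. Fix radii $\sigma_k\in(0,1]$, and call the black box at an initial point $x^0$.

At iteration $k\ge1$, choose a nominal center $\hat x^k$ in a fixed bounded set, using only past information. Any rule for serious steps that keeps the centers in this set is allowed. Compute

$$z^k=\hat x^k+\sigma_k\xi^k,\qquad
x^k=\arg\min_y\Big\{\psi_{k-1}(y)+\tfrac12|y-z^k|^2\Big\}, \tag{3.6}$$

where

$$\psi_{k-1}(y)=\max_{i<k}\{f(x^i)+\langle\gamma^i,y-x^i\rangle\},\qquad\gamma^i\in\partial f(x^i). \tag{3.7}$$

Then call the black box at $x^k$. All choices are assumed measurable. With $\mathcal V_k$ as in (1.2), record

$$P_k=\Pi_{\mathcal V_k^\perp},\qquad d_k=\dim\mathcal V_k,\qquad h_k=f(x^k)-\psi_{k-1}(x^k).$$

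We write $\mathbb E_{k-1}$ and $\mathbb P_{k-1}$ for conditioning on the past, just before $\xi^k$ is drawn. Under this conditioning the model is fixed, and $z^k$ is admissible with $\beta=\beta_0/\sigma_k$.

The following is Kelley's compactness argument [10].

**Proposition 3.4. (Decay of the model error)** *The iterates $x^k$ and errors $h_k$ are bounded by deterministic constants. There is a constant $C$ such that, for every $\delta\in(0,1]$, at most $C\delta^{-n}$ indices satisfy $h_k>\delta$. In particular, $\mathbb E\,h_k\to0$.*

**Proof.** Comparing $x^k$ with $z^k$ in (3.6) gives

$$f(x^0)+\langle\gamma^0,x^k-x^0\rangle+\tfrac12|x^k-z^k|^2\le f(z^k).$$

So the iterates lie in a fixed ball. Let $L$ bound the subgradients there. For $i<k$ we have

$$h_k\le f(x^k)-f(x^i)-\langle\gamma^i,x^k-x^i\rangle\le2L|x^k-x^i|. \tag{3.8}$$

The iterates with $h_k>\delta$ are therefore $\delta/(2L)$-separated, and a volume count bounds their number. Thus $h_k\to0$, and dominated convergence applies. ■

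**Theorem 3.5. (Asymptotic law of the active space)** *Let $f:\Re^n\to\Re$ be any convex function, and run (3.6)–(3.7) with $\sigma_k\equiv\sigma$. Set $\beta=\beta_0/\sigma$ and $\kappa=n+\beta D$, where $D$ bounds $\operatorname{diam}\partial f(p(z))$ over all possible centers. Write $p^k=p(z^k)$.*

(a) *For every $k$,*
$$\mathbb E\big[\operatorname{diam}(P_k\,\partial f(p^k))^2\big]\le26(n+1)^2(\kappa^2D^4\,\mathbb E\,h_k)^{1/3}.$$
*Moreover, $\|P_k\Pi_{\mathcal V(p^k)}\|\to0$ in probability.*

(b) *For every $k$ and $j$,*
$$\big|\mathbb P(d_k=j)-\mathbb E\,\pi_j(J(z^k))\big|\le2\beta\sqrt{\mathbb E\,h_k}.$$

(c) *For every $\delta\in(0,1)$,*
$$\mathbb P\big(\|P_k-\Pi_{\mathcal U(p^k)}\|<\delta\big)-\mathbb E\det\big(J(z^k)|_{\mathcal U(p^k)}\big)\longrightarrow0 .$$

**Proof.** (a) Apply Theorem 3.2 conditionally on the past, and then use (3.1) and Jensen's inequality. This gives the bound.

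Let $r(z)>0$ be the inradius of $\partial f(p(z))$ in its affine hull, with $r(z)=1$ if this set is a point. Then

$$\|P_k\Pi_{\mathcal V(p^k)}\|\le\frac{\operatorname{diam}(P_k\,\partial f(p^k))}{2r(z^k)} .$$

The centers $z^k$ have uniformly bounded densities on a fixed bounded set. Hence $\mathbb P(r(z^k)<\eta)\to0$ as $\eta\to0$, uniformly in $k$. Convergence in probability now follows from Proposition 3.4.

(b) Let $\varphi_k$ be the conditional density of $z^k$, and $q_k$ the proximal map of $\psi_{k-1}$. Apply Lemma 3.3 to $q_k$ and $p$, with $\chi=\varphi_k$. By Cauchy–Schwarz and (3.1), $R\le\beta(2\,\mathbb E_{k-1}h_k)^{1/2}$. Taking expectations proves (b).

(c) Put $m(z)=\dim\mathcal V(p(z))$. The event in (c) forces $d_k=m(z^k)$. When these dimensions agree, $\|P_k-\Pi_{\mathcal U(p^k)}\|=\|P_k\Pi_{\mathcal V(p^k)}\|$. By (a), the probability in (c) is therefore $\mathbb P(d_k=m(z^k))+o(1)$.

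For smooth $\Theta$, the argument for (b) with $\chi=\Theta\varphi_k$ gives

$$\mathbb E\big[\Theta(z^k)\big(\pi_j(P_k)-\pi_j(J(z^k))\big)\big]\to0 .$$

Since the densities are uniformly bounded, approximation in $L^1$ extends this to the indicator of $\{m=j\}$. Summing over $j$,

$$\mathbb P(d_k=m(z^k))=\mathbb E\,\pi_{m(z^k)}(J(z^k))+o(1).$$

Finally, (2.1) and (3.5) give $\pi_{m(z)}(J(z))=\det(J(z)|_{\mathcal U(p(z))})$. ■

For a general prox-parameter $\mu$, the eigenvalues of $J$ at a regular center are $0$ on $\mathcal V$ and $\mu/(\mu+\lambda_i)$ on $\mathcal U$. This gives (1.3). The corresponding probability of success is at least $1-\sum_i\lambda_i/\mu$, and it is less than $1$ unless the $\mathcal U$-Hessian vanishes.

We now fix the nominal center and let the perturbations vanish.

**Theorem 3.6. (Determination of the $\mathcal V$-space and the $\mathcal U$-Hessian)** *Let $f:\Re^n\to\Re$ be convex and suppose that $J(x)$ exists, as it does for almost every $x$. Run (3.6)–(3.7) with $\hat x^k\equiv x$ and $\sigma_k\downarrow0$, and put $\Lambda_N=1+\log(1/\sigma_N)$. Assume one of the following:*

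(i) *$N\sigma_N^{2n}\to\infty$;*

(ii) *$x$ is regular, $\sum_k\sigma_k<\infty$ and $\Lambda_N=o(N)$.*

*Then, almost surely, $x^k\to p(x)$ and*

$$B_N:=\frac1N\sum_{k=1}^NP_k\to J(x),\qquad
\frac{\#\{k\le N:d_k=j\}}N\to\pi_j(J(x)). \tag{3.9}$$

*In case (ii), let $\mathcal V=\mathcal V(p(x))$, and let $\widehat{\mathcal V}_N$ be spanned by the eigenvectors of $B_N$ with eigenvalues at most $\sqrt{\Lambda_N/N}$. Then, almost surely,*

$$\sum_{k\le N}\|P_k\Pi_{\mathcal V}\|^2=O(\Lambda_N), \tag{3.10}$$

*$\dim\widehat{\mathcal V}_N=\dim\mathcal V$ for all large $N$, and*

$$\Pi_{\widehat{\mathcal V}_N}\to\Pi_{\mathcal V},\qquad
\big(B_N|_{\widehat{\mathcal V}_N^\perp}\big)^{-1}-I\to H,$$

*where operators on subspaces are extended by zero.*

The radii $\sigma_k=k^{-2}$ and $\sigma_k=e^{-\sqrt k}$ both satisfy the conditions in (ii). No constant related to $f$ needs to be known.

**Proof.** Write $\bar p=p(x)$ and $J=J(x)$. Convergence of $x^k$ follows from (3.1) and Proposition 3.4.

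We use two standard martingale facts about a bounded adapted sequence $(Y_k)$. First, $\sum_{k\le N}(Y_k-\mathbb E_{k-1}Y_k)=o(N)$ almost surely. Second, if $Y_k\ge0$, then almost surely $\sum_{k\le N}Y_k$ and $\sum_{k\le N}\mathbb E_{k-1}Y_k$ are both bounded or have ratio tending to $1$. The second fact is Lévy's form of the Borel–Cantelli lemma.

*Step 1: for each $\varepsilon\in(0,1]$, the indices with $h_k>\varepsilon\sigma_k^2$ have density zero.* In case (i), Proposition 3.4 bounds their number up to $N$ by $C(\varepsilon\sigma_N^2)^{-n}=o(N)$. In case (ii), we prove the deterministic bound

$$\#\{k\le N:h_k>\varepsilon\sigma_k^2\}\le C_\varepsilon\Lambda_N. \tag{3.11}$$

Let $g=x-\bar p$, $\mathcal U=\mathcal V^\perp$ and $\Delta(d)=f(\bar p+d)-f(\bar p)-\langle g,d\rangle$. By nondegeneracy, $\partial f(\bar p)$ contains a relative ball of some radius $\rho>0$ about $g$. Hence $\Delta(d)\ge\rho|\Pi_{\mathcal V}d|$.

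If $|z-x|\le\sigma$, then $F_x-F_z$ is affine with slope of norm at most $\sigma$. Together with (2.2) at $x$, this gives, for every $y$,

$$\rho|\Pi_{\mathcal V}(y-\bar p)|+\tfrac14|y-\bar p|^2\le F_z(y)-\min F_z+\sigma^2. \tag{3.12}$$

We also need an upper bound on $\Delta$. For small $a$, put $d=p(x+a)-\bar p$. Since $g+a-d\in\partial f(\bar p+d)$, we have $\Delta(d)\le\langle a-d,d\rangle\le|a|^2$. Thus $|\Pi_{\mathcal V}d|\le|a|^2/\rho$, and local Lipschitz continuity gives $\Delta(\Pi_{\mathcal U}d)=O(|a|^2)$.

Take $a=\pm r(J|_{\mathcal U})^{-1}u_i$, where $(u_i)$ is an orthonormal basis of $\mathcal U$. The resulting points are $\Pi_{\mathcal U}d=\pm ru_i+o(r)$. For small $r$, their convex hull contains the ball of radius $r/(2\sqrt n)$ in $\mathcal U$. By convexity and local Lipschitz continuity, on every bounded set we have

$$0\le\Delta(u+v)\le C(|u|^2+|v|)\qquad(u\in\mathcal U,\ v\in\mathcal V). \tag{3.13}$$

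Now fix $t>0$ and consider the indices with $h_k>\varepsilon\sigma_k^2$ and $t<h_k\le2t$. By (3.1) and (3.12), their iterates can be written as

$$x^k=\bar p+\sqrt T\,u^k+Tv^k,\qquad u^k\in\mathcal U,\quad v^k\in\mathcal V,\quad|u^k|,|v^k|\le1,$$

where $T=C_1t/\varepsilon$ and $C_1$ depends only on $\rho$. Only bounded values of $t$ occur. By (3.13), the convex function $(u,v)\mapsto\Delta(\sqrt Tu+Tv)/T$ is bounded on $\{|u|,|v|\le2\}$, uniformly in $t$. Its subgradients on $\{|u|,|v|\le1\}$ are therefore bounded by some $L_\varepsilon$.

For two such indices $i<k$, the first inequality in (3.8) now gives

$$t<h_k\le2L_\varepsilon T\,|(u^k,v^k)-(u^i,v^i)| .$$

The rescaled iterates are thus separated by a distance independent of $t$, and their number is bounded independently of $t$. For $k\le N$, only $O(\Lambda_N+\log(1/\varepsilon))$ dyadic values of $t$ occur. This proves (3.11).

*Step 2: proof of (3.9).* Let $q_k$ be the proximal map of $\psi_{k-1}$, and define

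$$r_k(\xi)=\frac{|q_k(x+\sigma_k\xi)-\bar p-\sigma_kJ\xi|}{\sigma_k},\qquad
\bar r_k=\max_{|\xi|\le1}r_k(\xi).$$

The function $r_k$ is $2$-Lipschitz and is determined by the past. By (3.1) and the differentiability of $p$ at $x$,

$$r_k(\xi^k)\le\sqrt{2h_k}/\sigma_k+o(1).$$

By Step 1, the set $\{k:r_k(\xi^k)>\varepsilon\}$ has density zero.

If $\bar r_k>2\varepsilon$, Lipschitz continuity implies that $\mathbb P_{k-1}(r_k(\xi^k)>\varepsilon)$ is at least a positive constant depending only on $\varepsilon$ and $n$. By the first martingale fact, $\{k:\bar r_k>2\varepsilon\}$ has density zero almost surely.

Apply Lemma 3.3 to $q_k$ and the map $z\mapsto\bar p+J(z-x)$. We obtain

$$\|\mathbb E_{k-1}P_k-J\|\le\beta_0\bar r_k,\qquad
|\mathbb P_{k-1}(d_k=j)-\pi_j(J)|\le\sqrt2\,\beta_0\bar r_k .$$

Both left sides are also at most $1$, so their averages over $k\le N$ tend to zero. The first martingale fact now gives (3.9).

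*Step 3: identification in case (ii).* Let $v\in\mathcal V$ be a unit vector and $\theta(z)=\langle q_k(z)-\bar p,v\rangle$. Almost everywhere, $\partial_v\theta=|P(z)v|^2\in[0,1]$, where $P$ is the active projector of $\psi_{k-1}$. By (3.1) and (3.12), $|\theta(z^k)|\le2\sigma_k^2/\rho$ whenever $h_k\le\sigma_k^2$.

Let $\bar\theta$ be $\theta$ truncated at $\pm3\sigma_k^2/\rho$. It is still nondecreasing along $v$. Integration by parts gives

$$\mathbb E_{k-1}|P_kv|^2\le\mathbb P_{k-1}(h_k>\sigma_k^2)+\mathbb E_{k-1}\partial_v\bar\theta(z^k)
\le\mathbb P_{k-1}(h_k>\sigma_k^2)+\frac{3\beta_0\sigma_k}{\rho}.$$

By (3.11), the summability of $\sigma_k$, and two applications of the second martingale fact, $\sum_{k\le N}|P_kv|^2=O(\Lambda_N)$ almost surely. Summing over an orthonormal basis of $\mathcal V$ proves (3.10).

The quadratic form of $B_N$ on the unit sphere of $\mathcal V$ is therefore $O(\Lambda_N/N)$. By the min-max principle, at least $\dim\mathcal V$ eigenvalues of $B_N$ are eventually below $\sqrt{\Lambda_N/N}$. Since $B_N\to J$ and $\ker J=\mathcal V$, the other eigenvalues stay bounded away from zero. The remaining assertions follow from the continuity of spectral projectors across a gap and from (2.5). ■

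## 4 Examples and limits of identification

### 4.1 Sharpness of the exponent

For small $\delta>0$, consider on $\Re$ the functions

$$f(y)=\max\{|y|,(1+\delta)|y|-\delta^2\},\qquad
\psi(y)=\max\{(1-\delta)|y|,(1+\delta)|y|-\delta^2\}.$$

Every affine piece of $\psi$ is an exact cut of $f$, and we can take $D=2$. Fix an admissible density that is positive at $1$.

We have $p(z)=q(z)$ unless $1-\delta<|z|<1+2\delta$, and $e(z)\le2\delta^2$ on that set. Thus $\mathbb E\,e=O(\delta^3)$. For $1-\delta<z<1-\delta/2$, only one cut is active although $p(z)=0$, so $\omega(z)=2$. Hence $\mathbb E\,\omega^2$ is at least a constant times $\delta$. The exponent $1/3$ in (3.2) cannot be increased.

### 4.2 Failure without perturbation

Let $E$ be a two-dimensional subspace of $\Re^4$ and $f(y)=|\Pi_Ey|$. Every center $x$ with $0<|\Pi_Ex|<1$ is regular, with $p(x)=x-\Pi_Ex$ and $\mathcal V(p(x))=E$.

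Run the unperturbed method from $x^0=x$, as in [4], and put $a=\Pi_Ex/|\Pi_Ex|$. The first cut is $\langle a,\cdot\rangle$, so $x^1=x-a$. The second cut is $-\langle a,\cdot\rangle$, so $x^2=p(x)$. If the black box returns the subgradient $0$ there, nothing changes afterwards. The active space is the line spanned by $a$, and it misses a direction of $E$.

No other use of the output can repair this. The entire run depends on $E$ only through $\Pi_Ex$, and infinitely many planes have the same projection of $x$.

### 4.3 No method identifies the dimension for all convex functions

A *black-box method* receives a center $x$, makes adaptive and possibly random queries, and reports an estimate $\hat d_k$ of $\dim\mathcal V(p(x))$ after $k$ queries. Its rules are assumed measurable.

**Theorem 4.1. (Impossibility of unrestricted identification)** *Let $x$ be uniform on $[0,2]$. For every black-box method there is a convex $1$-Lipschitz function on $\Re$, with the right derivative as subgradient, such that $\mathbb P\big(\hat d_k\ne\dim\mathcal V(p(x))\big)$ does not tend to zero.*

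**Proof.** Suppose that for some method this probability always tends to zero. For a probability measure $\nu$ on $(0,1)$, let $f_\nu(y)=\int(y-a)_+\,\nu(da)$. An atom of $\nu$ corresponds to a fibre in $[0,2]$ whose length is the mass of the atom. So $\mathbb P(\dim\mathcal V(p(x))=1)$ is half the total atomic mass of $\nu$.

A *rearrangement* inside an open interval is a change of $\nu$ there that preserves mass and barycenter. It does not affect the black box outside the interval. Call $\nu$ *simple* if it is an absolutely continuous measure plus finitely many atoms. A *shelter* for $\nu$ is a union of open subintervals of $(0,1)$ with disjoint closures, one around each atom.

We first hide the atoms from the method. Start with a simple $\nu_0$, a shelter $O_0$ and $\eta\in(0,1)$. Given $\nu_{k-1}$ and $O_{k-1}$, proceed as follows.

1. Move each atom slightly, to a point that the $k$-th query under $\nu_{k-1}$ hits with probability zero.
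2. Convert a fraction $\eta2^{-k}$ of its mass into a uniform density, placed inside the same interval of $O_{k-1}$ so as to restore the barycenter. This is possible if the move is small enough. Call the result $\nu_k$.
3. Choose a shelter $O_k$ for $\nu_k$, with closure in $O_{k-1}$ and intervals shorter than $1/k$, that the $k$-th query under $\nu_{k-1}$ hits with probability at most $\eta2^{-k}$.

If the first $k-1$ queries avoid $O_{k-1}$, the first $k$ queries are the same under $\nu_{k-1}$ and $\nu_k$. By induction, the first $k$ queries under $\nu_k$ avoid $O_k$ with probability at least $1-\eta$.

The weak limit $\tilde\nu$ is simple, and its atomic mass $M$ is at least $1-\eta$ times that of $\nu_0$. For each $k$, it differs from $\nu_k$ only by rearrangements inside $O_k$. By our supposition, under $\tilde\nu$ we have $\mathbb P(\hat d_k=1)\ge M/2-\eta$ for all large $k$. Fix such a $k$. After any further rearrangements inside $O_k$, we still have

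$$\mathbb P(\hat d_k=1)\ge M/2-2\eta. \tag{4.1}$$

Now split each atom of $\tilde\nu$ symmetrically into two equal atoms inside $O_k$. Choose a new shelter with closure in $O_k$, and repeat the whole construction. Begin with one atom of mass $1$, and in round $j\ge1$ use $\eta=2^{-j-4}$ and an index $k_j\ge j$. The atomic mass always remains at least $15/16$.

Let $\nu$ be the weak limit over the rounds. After $j$ rounds, each atom has mass at most $2^{-j}$, and the descendants of different atoms stay in disjoint intervals. Hence $\nu$ has no atoms, and $\dim\mathcal V=0$ everywhere for $f_\nu$. But (4.1) gives $\mathbb P(\hat d_{k_j}=1)\ge1/4$ under $\nu$ for every $j$. This contradicts the supposition. ■

## References

[1] F. Areces, J.C. Duchi, and M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.

[2] L. Caravenna and S. Daneri. The disintegration of the Lebesgue measure on the faces of a convex function. *Journal of Functional Analysis*, 258:3604–3661, 2010.

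[3] A. Colesanti and D. Hug. Steiner type formulae and weighted measures of singularities for semi-convex functions. *Transactions of the American Mathematical Society*, 352:3239–3263, 2000.

[4] A. Daniilidis, C. Sagastizábal, and M. Solodov. Identifying structure of nonsmooth convex functions by the bundle technique. *SIAM Journal on Optimization*, 20:820–840, 2009.

[5] D. Drusvyatskiy and A.S. Lewis. Generic nondegeneracy in convex optimization. *Proceedings of the American Mathematical Society*, 139:2519–2527, 2011.

[6] B. Gebken and M. Ulbrich. Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236, 2026.

[7] W. Hare. Numerical analysis of $\mathcal{VU}$-decomposition, $\mathcal U$-gradient, and $\mathcal U$-Hessian approximations. *SIAM Journal on Optimization*, 24:1890–1913, 2014.

[8] W. Hare and A.S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *Journal of Convex Analysis*, 11:251–266, 2004.

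[9] D. Hug and R. Schneider. Hölder continuity for support measures of convex bodies. *Archiv der Mathematik*, 104:83–92, 2015.

[10] J.E. Kelley. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8:703–712, 1960.

[11] D.G. Larman. On a conjecture of Klee and Martin for convex bodies. *Proceedings of the London Mathematical Society*, 23:668–682, 1971.

[12] C. Lemaréchal, F. Oustry, and C. Sagastizábal. The $\mathcal U$-Lagrangian of a convex function. *Transactions of the American Mathematical Society*, 352:711–729, 2000.

[13] C. Lemaréchal and C. Sagastizábal. Practical aspects of the Moreau–Yosida regularization: theoretical preliminaries. *SIAM Journal on Optimization*, 7:367–385, 1997.

[14] A.S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM Journal on Optimization*, 13:702–725, 2002.

[15] Z. Lin and Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

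[16] S. Liu. $\varepsilon$-$\mathcal{VU}$ spaces and approximate leaves for sublinear composite functions. arXiv:2610.25083, 2026.

[17] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28:1083–1104, 2000.

[18] R. Mifflin and C. Sagastizábal. A $\mathcal{VU}$-algorithm for convex minimization. *Mathematical Programming*, 104:583–608, 2005.

[19] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms.* Cambridge University Press, 2014.

[20] C.M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.
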